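# Greedy Sensor Scheduling with M-Matrix Priors and a Total Budget: A Tight sin²(1) Ratio for Nonnegative Scalar Targets and Bounds for the Batch Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Singh, Yong and Frazzoli proved that greedy sensor scheduling attains half of the optimal reduction in batch estimation error for a class of M-matrix priors. We study how far this guarantee can be raised when the prior information matrix is an M-matrix and each sensor reads one state with independent noise. Under per-step budgets the factor 1/2 is tight. Under a single total budget, which includes the one-step problem, the classical factor $1-1/e$ is not. For estimating one nonnegative linear combination of the states, the worst-case ratio of greedy is exactly $\sin^2 1\approx0.708$. More generally, $\ell\le\pi^2k/4$ greedy measurements attain a fraction $\sin^2\sqrt{\ell/k}$ of the best variance reduction from $k$ measurements, and explicit examples show that this curve is asymptotically tight. Hence, for such a target, $\lceil\pi^2k/4\rceil$ greedy measurements are at least as accurate as the best $k$, and the constant $\pi^2/4$ is optimal. For the trace of the batch error covariance under a total budget, the worst-case ratio lies between $0.66$ and $\sin^2 1$.**

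***Index Terms*—Batch state estimation; Sensor scheduling; Greedy algorithms; M-matrices; Worst-case analysis.**

## I. Introduction

A sensor network with limited energy or bandwidth can take only some of its available measurements. Choosing the best ones is a combinatorial problem, and it is commonly solved by repeatedly taking the measurement that lowers the estimation error the most.

Singh, Yong and Frazzoli [1] analyzed this greedy rule for *batch state estimation* (BSE). They assume that each sensor reads one state, and that the batch prior information matrix is a strictly diagonally dominant M-matrix with a strictly ultrametric inverse. They show that the mean square error is then supermodular, and deduce that greedy attains half of the optimal error reduction.

That deduction uses nothing about the model except supermodularity. This work asks what the greedy rule actually guarantees for M-matrix priors.

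**Literature Review.** For a monotone submodular reward, greedy attains $1/2$ of the optimum over a matroid [2], while the continuous greedy algorithm attains $1-1/e$ [3]. Under a cardinality constraint, $\ell$ greedy steps attain a fraction $1-e^{-\ell/k}$ of the best reward of $k$ elements [4].

Supermodularity of the trace for M-matrices and Gaussian free fields is proved in [5]–[7]. For a scalar target, Das and Kempe [8] obtained $1-1/e$ in the absence of suppressor variables. Ma, Garnett and Schneider [9] treated the sum of the states of a Gaussian field, and Kelner et al. [10] proved supermodularity of a single conditional variance in M-matrix models.

Following Colbrook [11], Jain, Seth and Tomar [12] recently identified the priors for which the trace is supermodular on every list of noisy coordinate measurements. They are exactly those whose information matrix is an M-matrix after sign changes of the states. The greedy guarantee given there for this class is again $1-1/e$.

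Better greedy ratios are known in terms of instance parameters such as curvature [13]. Likewise, the standard bound on the number of greedy steps needed to approach the optimal *error* grows with the logarithm of the ratio of prior to optimal error [14]. We know of no earlier improvement of either greedy bound that is uniform over M-matrix priors and budgets.

**Contributions.** All results concern M-matrix priors and single-state sensors with independent noise.

1. Under per-step budgets, a small example shows that the factor $1/2$ is tight under all the hypotheses of [1].
2. We construct one-step instances on which $\ell<\pi^2k/4$ greedy measurements attain, asymptotically, at most $\sin^2\sqrt{\ell/k}$ of the optimum for $k$. This holds both for the trace and for a scalar target.
3. Under a total budget, we prove the matching guarantee for every nonnegative scalar target, with no condition on noise levels or conditioning.
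4. Under a total budget, we raise the guarantee for the trace from $1-1/e\approx0.632$ to $0.66$. We do not determine the exact ratio for the trace.

Two standard ideas enter the proofs: the walk expansion of a Gaussian covariance [5], [15], and the comparison of greedy steps with the terms of a best approximant [16].

*Notation:* $t_+=\max\{t,0\}$, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. Inequalities between vectors or matrices are entrywise. Conditioning on a set of sensors means conditioning on their outputs.

## II. Problem Formulation

### A. Network Dynamics

As in [1], consider
$$x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and the initial state and all noises are independent Gaussians. Known inputs and means do not affect covariances and are set to zero.

Let $X=x_{1:T}$ be the batch state and let $\bar\Omega=\mathrm{Cov}(X)^{-1}\succ0$ be its prior information matrix. The available measurements are the scalars $y_e$, $e\in E=\{1,\dots,T\}\times\{1,\dots,m\}$. When $T=1$, any $\bar\Omega\succ0$ can be obtained by taking $A_0=0$.

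**Assumption 1** (Monomial Sensors and M-Matrix Prior). *Each row of $C$ has at most one nonzero entry, each $V_t=\mathrm{Cov}(v_t)$ is diagonal and positive definite, and the off-diagonal entries of $\bar\Omega$ are nonpositive.*

This is weaker than the hypothesis of [1, Thm. 2], which also requires strict diagonal dominance and a strictly ultrametric inverse.

### B. Optimal Sensor Scheduling Problem

A *nonnegative scalar target* is a variable $z=w^\top X$ with $w\ge0$. Examples are one state at one time, or an average over space and time. For $S\subseteq E$, define
$$f_z(S)=\mathrm{Var}(z)-\mathrm{Var}(z\mid S),\qquad f_{\rm tr}(S)=\sum_{j=1}^{nT}f_{X_j}(S).$$
The cost minimized in [1] is $-f_{\rm tr}$. Below, $f$ stands for either reward.

**Problem 1** (Per-Step Budgets). *Maximize $f(S)$ using at most $r_t$ measurements at each time $t$.*

**Problem 2** (Total Budget). *Find $\mathrm{OPT}_k(f)=\max_{|S|\le k}f(S)$.*

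The two problems coincide when $T=1$.

## III. Limits of Greedy Sensor Scheduling

### A. Submodular Functions and the Greedy Algorithm

The marginal gain of $e$ at $S$ is $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function $f$ is submodular if marginal gains do not increase as $S$ grows. The greedy algorithm [1, Alg. 1] starts from the empty set and repeatedly adds a feasible measurement of largest marginal gain.

Under a total budget, we write $e_1,e_2,\dots$ for its choices, and set
$$G_s=\{e_1,\dots,e_s\},\qquad \gamma_s=f(e_s\mid G_{s-1}).$$
Ties are broken arbitrarily. Changing the sign of an output changes neither reward, so we assume $C\ge0$. The following standard facts are proved in Appendix A.

**Lemma 1** (Positivity and Coverage). *Let Assumption 1 hold.*

*(a) Given any set of outputs, all conditional covariances between coordinates of $(X,y)$ are nonnegative. The regression coefficients of a nonnegative scalar target on any set of outputs are nonnegative. The inverse covariance of any set of outputs, conditioned on a disjoint set, is an M-matrix.*

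*(b) There is a finite measure on walks over the coordinates of $(X,y)$ such that $f(S)$ is the mass of the walks that visit $S$. In particular, $f$ is monotone and submodular, and $\gamma_1\ge\gamma_2\ge\cdots$.*

### B. Worst-Case Examples

For per-step budgets, the usual two-element obstruction for greedy over a matroid can be realized within the class of [1] (see Appendix B).

**Proposition 1** (Per-Step Budgets). *For every $\delta>0$, there is an instance of Problem 1 with $T=n=m=2$ and $r_1=r_2=1$ that satisfies all hypotheses of [1, Thm. 2], on which greedy attains at most $1/2+\delta$ of the optimum. This holds for $f_{\rm tr}$ and for a nonnegative scalar target.*

Any improvement must therefore use the form of the budget. The next result, proved in Appendix C, limits what is possible under a total budget.

**Theorem 1** (Limit under a Total Budget). *Let $\beta\in(0,\pi^2/4)$ be rational and let $\delta>0$. There are integers $k$ and $\ell=\beta k$, an instance with $T=1$ satisfying Assumption 1, and a nonnegative scalar target $z$ such that*
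$$f(G_\ell)\le\big(\sin^2\sqrt\beta+\delta\big)\,\mathrm{OPT}_k(f)\qquad\text{for both } f=f_z\text{ and }f=f_{\rm tr}.$$
*The matrix $\bar\Omega$ is strictly diagonally dominant, and greedy meets no ties.*

### C. Performance Guarantees

For scalar targets, these examples are the worst possible (see Appendix D).

**Theorem 2** (Sharp Guarantee for a Scalar Target). *Under Assumption 1, for every nonnegative scalar target $z$ and all $1\le k,\ell\le|E|$, greedy under a total budget satisfies*
$$f_z(G_\ell)\ge\sin^2\!\Big(\min\big\{\sqrt{\ell/k},\,\pi/2\big\}\Big)\,\mathrm{OPT}_k(f_z).$$
*In particular, if $\ell\ge\pi^2k/4$, then*
$$\mathrm{Var}(z\mid G_\ell)\le\min_{|S|\le k}\mathrm{Var}(z\mid S).\tag{1}$$

The error bound in [1, Thm. 3] contains half of the prior error, which can be far larger than the optimal error. Inequality (1) contains no prior term. By Theorem 1, it fails if $\pi^2/4\approx2.467$ is replaced by any smaller constant.

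The trace requires a different argument, given in Appendix E.

**Theorem 3** (Guarantee for the Batch Error). *Under Assumption 1, for all $1\le k\le|E|$, greedy under a total budget satisfies*
$$f_{\rm tr}(G_k)\ge0.66\,\mathrm{OPT}_k(f_{\rm tr}).$$

**Remark 1.** Sign changes of the states leave $f_{\rm tr}$ unchanged, so Theorem 3 covers the entire class of priors characterized in [12]. Theorem 1 does not impose the ultrametric condition of [1]. For that subclass, Theorems 2 and 3 apply, but the constants under a total budget may be larger.

## IV. Conclusion and Future Work

For M-matrix priors and monomial sensors, the greedy guarantee depends on the form of the budget. It is exactly $1/2$ under per-step budgets. Under a total budget, it is exactly $\sin^2 1$ for nonnegative scalar targets and lies in $[0.66,\sin^2 1]$ for the batch mean square error. The exact total-budget constants for the trace and for ultrametric priors remain open.

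## Appendix

### A. Proof of Lemma 1

Let $\mathsf C$ and $\mathsf V$ be the batch measurement and noise covariance matrices. The inverse covariance of $(X,y)$ is
$$\begin{bmatrix}\bar\Omega+\mathsf C^\top\mathsf V^{-1}\mathsf C&-\mathsf C^\top\mathsf V^{-1}\\-\mathsf V^{-1}\mathsf C&\mathsf V^{-1}\end{bmatrix}.$$
Since $\mathsf C^\top\mathsf V^{-1}\mathsf C$ is diagonal, this matrix equals $D(I-P)D$ with $D$ positive diagonal and $P\ge0$ symmetric. Positive definiteness and the Perron–Frobenius theorem show that $P$ has spectral radius below one.

Given $S$, the covariance of the remaining coordinates is
$$D_{S^c}^{-1}\Big(\sum_{j\ge0}(P_{S^c})^j\Big)D_{S^c}^{-1}\ge0,$$
where the subscript denotes a principal submatrix. A regression coefficient has the sign of the covariance between the target and that regressor, given the other regressors. An off-diagonal entry of an inverse covariance has the sign opposite to the corresponding partial covariance. This proves (a).

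Extend $w$ by zero on the outputs, and give a walk $i_0,\dots,i_j$ the mass
$$\frac{w_{i_0}w_{i_j}}{D_{i_0i_0}D_{i_ji_j}}\,P_{i_0i_1}\cdots P_{i_{j-1}i_j}.$$
Then $\mathrm{Var}(z\mid S)$ is the mass of the walks that avoid $S$. This proves (b) for $f_z$, and summing over the states proves it for $f_{\rm tr}$. ∎

### B. Proof of Proposition 1

Write $x_{t,i}$ for state $i$ at time $t$. Let $(x_{1,1},x_{2,1},x_{1,2},x_{2,2})$ have covariance
$$\begin{bmatrix}1+\varepsilon&1\\1&1+\varepsilon\end{bmatrix}\oplus[2-\varepsilon]\oplus[\varepsilon].$$
This matrix is strictly ultrametric, and its inverse is a strictly diagonally dominant M-matrix. It is generated by $A_1=\mathrm{diag}(1/(1+\varepsilon),0)$ with positive diagonal process noise. Take
$$C=I,\quad V_1=\varepsilon^2I,\quad V_2=2\varepsilon^2I,\quad z=(x_{1,1}+x_{2,1})/\sqrt2+x_{1,2}.$$

For either reward, measurement $(1,1)$ has gain $2-O(\varepsilon^2)$. Measurement $(2,1)$ has a smaller gain because it is noisier, and the other two gains are below $2-\varepsilon$. For small $\varepsilon$, greedy thus takes $(1,1)$, after which both feasible gains are $O(\varepsilon)$. The feasible schedule $\{(1,2),(2,1)\}$ has reward $4-O(\varepsilon)$. Let $\varepsilon\to0$. ∎

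### C. Proof of Theorem 1

We first build a noiseless example with a scalar target, and then embed it in the model.

*Parameters.* Let $a=\sqrt\beta<\pi/2$, and take $k$ large with $\ell=a^2k$ an integer. Set $\kappa_{\ell+1}=H_{\ell+1}=1$. For $s=\ell,\dots,1$, define
$$u_s=\frac{a(\ell+1-s)}{\ell},\quad d_s=\frac{\tan u_s}{a},\quad\kappa_s=\kappa_{s+1}+\frac{d_s^2}{k},\quad H_s=\frac{H_{s+1}}{1-d_s/k},$$
$$\sigma_s=\sqrt{\kappa_s/\kappa_{s+1}},\qquad c_s=\sigma_sd_s/\kappa_s,\qquad\nu_s=H_s(\sigma_s-c_s).$$
For large $k$ we have $d_s<k$, so $\kappa_s$ and $H_s$ are positive and strictly decreasing in $s$. Comparing a Riemann sum with its integral gives
$$\kappa_s>1+\frac1a\int_0^{u_s}\tan^2u\,du=1+d_s-\frac{u_s}{a}\ge d_s.$$
Hence $c_s<\sigma_s$ and $\nu_s>0$. Direct substitution gives
$$\frac{c_s^2}{k}=\frac1{\kappa_{s+1}}-\frac1{\kappa_s},\qquad\sigma_s^2=1+\frac{c_s^2\kappa_s}{k},\qquad\frac{\nu_sc_s}{k}=\frac{H_s}{\kappa_s}-\frac{H_{s+1}}{\kappa_{s+1}}.\tag{2}$$

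*The example.* The observable variables are $o_1,\dots,o_k$ and $q_1,\dots,q_\ell$. Their inverse covariance $\Theta$ has unit diagonal, entry $-c_s/k$ between each $o_i$ and $q_s$, and zeros elsewhere. The target is
$$z=Y+\sum_s\nu_sq_s,\qquad Y=\sum_io_i.$$

Delete $q_1,\dots,q_{s-1}$ from $\Theta$ and take the Schur complement onto the $o_i$. By (2), the result is $I-(1-1/\kappa_s)J/k\succ0$. The case $s=1$ shows that $\Theta\succ0$.

Now condition on $q_1,\dots,q_{s-1}$. The $o_i$ have covariance $I+(\kappa_s-1)J/k$. For $t\ge s$ we have $q_t=(c_t/k)Y+\epsilon_t$, where the $\epsilon_t$ are standard normals independent of each other and of the $o_i$. By (2), up to a known constant,
$$z=\frac{H_s}{\kappa_s}Y+\sum_{t\ge s}\nu_t\epsilon_t.$$
The marginal gains of $o_i$ and $q_t$ are therefore, respectively,
$$\frac{H_s^2}{1+(\kappa_s-1)/k}\qquad\text{and}\qquad\frac{(c_tH_s+\nu_t)^2}{1+c_t^2\kappa_s/k}.$$

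The first is below $H_s^2$. The second equals $H_s^2$ when $t=s$. When $t>s$ it is below $H_s^2$, because
$$c_tH_s+\nu_t<\sigma_tH_s\qquad\text{and}\qquad 1+c_t^2\kappa_s/k\ge\sigma_t^2.$$
So greedy selects $q_1,\dots,q_\ell$ without ties and earns $\sum_sH_s^2$. The set $\{o_1,\dots,o_k\}$ earns $kH_1^2/\kappa_1$.

As $k\to\infty$, we have $\kappa_1\to(\tan a)/a$. Also, uniformly in $s$,
$$\ln H_s=\int_0^{u_s}\tan u\,du+O(1/k)=\ln\sec u_s+O(1/k).$$
It follows that
$$\frac1k\sum_sH_s^2\to a\tan a,\qquad\frac{H_1^2}{\kappa_1}\to\frac{a\sec^2a}{\tan a}.$$
The ratio of the two rewards tends to $\sin^2a$. Fix $k$ for which it is below $\sin^2a+\delta$.

*Embedding.* Let $D=\mathrm{diag}(\Theta^{-1}\mathbf 1)$, which has a positive diagonal. Rescale the variables so that their inverse covariance is $\Theta'=D\Theta D$. Its row sums are positive, so it is strictly diagonally dominant. Rescale $z$ so that its coefficient vector $\bar w\ge0$ in the new variables sums to $1/2$. These operations preserve greedy choices and ratios.

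Append $M$ unmeasured states, put $\theta=M^{-2}$, and set
$$\bar\Omega=\begin{bmatrix}\Theta'&-\theta\bar w\mathbf 1^\top\\-\theta\mathbf 1\bar w^\top&\theta I_M\end{bmatrix}.$$
For large $M$, this is a strictly diagonally dominant M-matrix. Measure each original state with noise variance $1/M$.

The original states now have inverse covariance $\Theta'-\bar w\bar w^\top/M$. Each new state equals $z$ plus independent noise, so $f_{\rm tr}=Mf_z+O(1)$. Thus both $f_z$ and $f_{\rm tr}/M$ converge, on every subset, to the reward of the noiseless example. The finitely many strict inequalities above persist for large $M$. ∎

### D. Proof of Theorem 2

Let $a=\min\{\sqrt{\ell/k},\pi/2\}$. For $h\in\mathbb R$ and $R,b,c\ge0$, define
$$L(h,R)=R^2-(R-a)_+^2+2\max_{0\le v\le\pi/2}(h\sin v-Rv),$$
$$\psi_b(c)=2\int_0^c\max\{b,t\}\,dt=2bc+(c-b)_+^2.$$
We will use the potential $L$ to follow one optimal sensor through the greedy run. There, $h$ is its remaining covariance with the target and $R$ is its remaining standard deviation.

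**Lemma 2** (Potential). *The following hold.*

*(i) $L(h,R)\ge2h\sin a-a^2$.*

*(ii) If $h\le R$, then $L(h,R)\le R^2$.*

*(iii) If $\eta\ge1$, $h\le\eta R$ and $0\le c\le R$, then, with $b=\sqrt{\eta^2-1}$,*
$$L(h,R)-L\big(h-\eta c,\sqrt{R^2-c^2}\big)\le\psi_b(c).$$

*Proof.* For (i), take $v=a$ and use $(R-a)^2\ge(R-a)_+^2$. For (ii), the maximum is zero because $\sin v\le v$.

For (iii), put $h_t=h-\eta t$, $R_t=\sqrt{R^2-t^2}$ and $\tau=t/R_t$ for $0\le t<c$. The maximizer $v$ in $L(h_t,R_t)$ is unique. It is $0$ if $h_t\le R_t$, and otherwise it satisfies $\cos v=R_t/h_t$. The envelope theorem gives
$$-\frac12\frac{d}{dt}L(h_t,R_t)=\eta\sin v+\big(\min\{R_t,a\}-v\big)\tau.\tag{3}$$
If $v=0$, the right side is at most $t$.

If $v>0$, write $\eta=\sec u$ with $0\le u<\pi/2$, so that $b=\tan u$. Dividing $h_t+\eta t\le\eta R$ by $\eta R_t$ gives
$$\frac{\cos u}{\cos v}+\tau\le\sqrt{1+\tau^2}.$$
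Squaring shows that $v\le u$ and
$$\tau\le\frac{\sin^2u-\sin^2v}{2\cos u\cos v}\le\frac{\sin u-\sin v}{\cos u}\cdot\frac{1+\sin v}{2\cos v}.$$
On the other hand,
$$\min\{R_t,a\}-v\le\frac\pi2-v\le2\tan\Big(\frac\pi4-\frac v2\Big)=\frac{2\cos v}{1+\sin v}.$$
So the right side of (3) is at most
$$\frac{\sin v}{\cos u}+\frac{\sin u-\sin v}{\cos u}=b.$$
In both cases it is at most $\max\{b,t\}$. Integrating over $[0,c)$ and using the continuity of $L$ proves (iii). ∎

*Proof of the theorem.* If $\gamma_\ell=0$, submodularity gives $f_z(G_\ell)=f_z(E)$ and we are done. Otherwise scale $z$ so that $\gamma_\ell=1$. Put $\eta_s=\sqrt{\gamma_s}\ge1$ and $b_s=\sqrt{\gamma_s-1}$.

Let $\iota_s$ be the residual of $y_{e_s}$ given $G_{s-1}$, scaled to unit variance. These innovations are orthonormal, and $\mathrm{Cov}(z,\iota_s)=\eta_s$ by Lemma 1(a).

Let $O$ be an optimal set with $|O|\le k$, and write
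$$Z=\sin a\cdot\mathbb E[z\mid O]=\sum_{i\in O}Z_i.$$
By Lemma 1(a), each $Z_i$ is a nonnegative multiple of $y_i$. Define
$$h_{is}=\mathrm{Cov}(z,Z_i\mid G_{s-1}),\qquad R_{is}=\sqrt{\mathrm{Var}(Z_i\mid G_{s-1})},\qquad c_{is}=\mathrm{Cov}(Z_i,\iota_s)\ge0.$$
Gaussian conditioning and the greedy rule give
$$h_{i,s+1}=h_{is}-\eta_sc_{is},\qquad R_{i,s+1}^2=R_{is}^2-c_{is}^2,\qquad h_{is}\le\eta_sR_{is}.$$
The last inequality is trivial if $R_{is}=0$. Otherwise $h_{is}^2/R_{is}^2$ is the marginal gain of $i$, which is at most $\gamma_s$.

Apply Lemma 2(i) at $s=1$, part (iii) at each $s<\ell$, and part (ii) at $s=\ell$, where $\eta_\ell=1$. This yields
$$2h_{i1}\sin a-a^2\le R_{i\ell}^2+\sum_{s<\ell}\psi_{b_s}(c_{is}).\tag{4}$$

The function $\psi_b$ is convex and vanishes at zero, so it is superadditive. Since also $\psi_b(c)\le b^2+c^2$,
$$\sum_i\psi_{b_s}(c_{is})\le b_s^2+\Big(\sum_ic_{is}\Big)^2.$$
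The conditional covariances of the $Z_i$ are nonnegative, so
$$\mathrm{Var}(Z)=\sum_{s<\ell}\Big(\sum_ic_{is}\Big)^2+\mathrm{Var}(Z\mid G_{\ell-1})\ge\sum_{s<\ell}\Big(\sum_ic_{is}\Big)^2+\sum_iR_{i\ell}^2.$$

Summing (4) over $i\in O$ and using $ka^2\le\ell$ gives
$$2\sin a\,\mathrm{Cov}(z,Z)-\mathrm{Var}(Z)\le ka^2+\sum_{s\le\ell}(\gamma_s-1)\le f_z(G_\ell).$$
Finally, $\mathrm{Cov}(z,Z)=\sin a\,f_z(O)$ and $\mathrm{Var}(Z)=\sin^2a\,f_z(O)$. The left side therefore equals $\sin^2a\,f_z(O)$. ∎

### E. Proof of Theorem 3

Let $f=f_{\rm tr}$ and let $O$ be optimal with $|O|\le k$. As before, we may assume $\gamma_k>0$. We use the measure of Lemma 1(b).

The walks that visit $e_s$ but not $G_{s-1}$ have mass $\gamma_s$. Among these walks, and for $i\in O$, let

- $\Delta_{is}$ be the mass of those that visit $i$;
- $\sigma_{is}\le\Delta_{is}$ be the mass of those that visit $i$ and no other element of $O$;
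- $\mu_s$ be the mass of those that visit at least two distinct elements of $O$.

**Lemma 3** (One Greedy Step). *For every $s\le k$,*
$$\sum_{i\in O}\Big(\sigma_{is}-\frac{\sigma_{is}^2}{2\gamma_s}\Big)\le\frac23\gamma_s.$$

*Proof.* Condition throughout on $G_{s-1}$ and remove its elements from $O$, since they contribute zero. Drop the index $s$ and scale $f$ so that $\gamma=1$. If $e\in O$, only the term $i=e$ can be nonzero, and it is at most $1/2$. So assume $e\notin O$.

Rescale the outputs in $O\cup\{e\}$ so that their inverse covariance $\Theta$ has unit diagonal, and put $\omega_i=-\Theta_{ei}\ge0$. The regression of $X$ on these outputs has the form $\xi y_e+\sum_i\nu_iy_i$, with vectors $\xi,\nu_i\ge0$. Set
$$p=\|\xi\|^2,\qquad W=\sum_i\omega_i^2,\qquad\zeta=\sum_i\omega_i\nu_i.$$

Block inversion gives $f(e\mid O)=p$ and
$$p+\sigma_i=f(e\mid O\setminus\{i\})=\frac{\|\xi+\omega_i\nu_i\|^2}{1-\omega_i^2},\tag{5}$$
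$$1=f(\{e\})=\frac{\|\xi+\sum_i(\Theta_O^{-1}\omega)_i\nu_i\|^2}{1-\omega^\top\Theta_O^{-1}\omega}.$$
The last denominator is positive, and $\Theta_O^{-1}\ge I$ entrywise by the Neumann series. Hence
$$W<1,\qquad\|\xi+\zeta\|^2\le1-W.\tag{6}$$

Next, $\|\nu_i\|^2$ is the marginal gain of $i$ given $e$ and $O\setminus\{i\}$. Therefore, by submodularity and the greedy rule,
$$\|\nu_i\|^2+\sigma_i=f(i\mid O\setminus\{i\})\le1.$$

Rewrite (5) as
$$\sigma_i=2\omega_i\xi^\top\nu_i+\omega_i^2\|\nu_i\|^2+\omega_i^2(p+\sigma_i).$$
Bound half of the middle term by $\omega_i^2(1-\sigma_i)/2$, and use $\omega_i^2\sigma_i-\sigma_i^2\le\omega_i^4/4$. This gives
$$\sigma_i-\frac{\sigma_i^2}2\le2\omega_i\xi^\top\nu_i+\frac{\omega_i^2\|\nu_i\|^2}2+\omega_i^2\Big(p+\frac12\Big)+\frac{\omega_i^4}8.$$
Since the $\nu_i$ are nonnegative, $\sum_i\omega_i^2\|\nu_i\|^2\le\|\zeta\|^2$. The sum in the lemma is thus at most
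$$2\xi^\top\zeta+\frac{\|\zeta\|^2}2+W\|\xi\|^2+\frac W2+\frac{W^2}8.$$
The first three terms together equal
$$\frac{2-W}{3-2W}\|\xi+\zeta\|^2-\frac{\|2(1-W)\xi-\zeta\|^2}{2(3-2W)}.$$
By (6), the sum is at most
$$\frac{(2-W)(1-W)}{3-2W}+\frac W2+\frac{W^2}8=\frac23-\frac{W}{6(3-2W)}+\frac{W^2}8.$$
This is at most $2/3$, because $6W(3-2W)\le27/4<8$. ∎

*Proof of the theorem.* Scale $f$ so that $\gamma_k=1$. Put $A=50/33=1/0.66$ and
$$B(q)=\max\{1-4q/3,\ 2(1-q)/3\},$$
a decreasing bijection of $[0,1]$. Define a nonincreasing function $q$ on $[0,\infty)$ by $q(t)=1$ for $t\le1$, and by
$$B(q(t))=\min\{1,\ A(1-1/t)\}\qquad\text{for }t\ge1.$$
Integrating its inverse function gives
$$\int_0^\infty q(t)\,dt=\int_0^1\frac{A\,dq}{A-B(q)}=A\Big(\frac34\ln\frac{39}{17}+\frac32\ln\frac{50}{39}\Big)<A,\tag{7}$$
since the bracket is less than $0.996$.

Let $\bar q=\min\{q,1-q\}$. For $\gamma\ge1$ and $0\le t\le\gamma$, we claim that
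$$q(t)\ge q(\gamma)+\bar q(\gamma)(1-t/\gamma).\tag{8}$$
This is immediate if $t\le1$ or $q(\gamma)=0$. Otherwise, since $B$ is $4/3$-Lipschitz,
$$q(t)-q(\gamma)\ge\frac{3A}4\Big(\frac1t-\frac1\gamma\Big)\ge\frac{3A}{4\gamma}\Big(1-\frac t\gamma\Big).$$
Then (8) follows from $A/\gamma=A-B(q(\gamma))\ge1-B(q(\gamma))\ge\frac43\bar q(\gamma)$.

Fix $i\in O$, and write $q_s=q(\gamma_s)$ and $\bar q_s=\bar q(\gamma_s)$. The intervals $[f(i\mid G_s),f(i\mid G_{s-1})]$, $s\le k$, have disjoint interiors, lengths $\Delta_{is}$, and right endpoints at most $\gamma_s$. They lie to the right of $[0,f(i\mid G_k)]\subseteq[0,1]$. By (7), the monotonicity of $q$, and (8),
$$A\ge f(i\mid G_k)+\sum_s\int_{\gamma_s-\Delta_{is}}^{\gamma_s}q(t)\,dt\ge f(i\mid G_k)+\sum_s\Big(q_s\Delta_{is}+\bar q_s\frac{\sigma_{is}^2}{2\gamma_s}\Big).\tag{9}$$

Let $\sigma_s=\sum_i\sigma_{is}$. Counting walks gives
$$f(O)\le\sum_if(i\mid G_k)+\sum_s(\sigma_s+\mu_s),\qquad\sum_i\Delta_{is}\ge\sigma_s+2\mu_s.$$
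Combining these with the sum of (9) over $i$ yields
$$f(O)\le kA+\sum_s\Big[(1-q_s)\sigma_s+(1-2q_s)\mu_s-\bar q_s\sum_i\frac{\sigma_{is}^2}{2\gamma_s}\Big].$$

If $q_s\ge1/2$, Lemma 3 bounds the bracket by $\frac23(1-q_s)\gamma_s$. If $q_s<1/2$, Lemma 3 and $\sigma_s+\mu_s\le\gamma_s$ bound it by $(1-2q_s)\gamma_s+\frac23q_s\gamma_s$. In both cases it is at most $B(q_s)\gamma_s\le A(\gamma_s-1)$. Therefore
$$f(O)\le kA+A\sum_{s=1}^k(\gamma_s-1)=A\,f(G_k).\qquad∎$$
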